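\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}

\title{A Short Proof of the Optimal Curvature Bound for\\
Submodular Maximization under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Yoshida showed that a monotone submodular function of curvature $c$ can be
  maximized under a knapsack constraint to within a factor $1-c/e-\epsilon$, in
  time polynomial in the number of elements with an exponent independent of
  $\epsilon$.
  We give a short, self-contained proof of this theorem by local search.
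  It needs no continuous relaxation, linear programming, sampling, or rounding.
  The resulting algorithm is deterministic and meets the original time bound.
\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ elements with weights $w:E \to [0,1]$, and let
$f:2^E \to \bbR_+$ be a monotone submodular function.
We study the problem
\[
  \max\set{f(S) \mid S \subseteq E,\ w(S) \leq 1},
  \qquad \text{where } w(S) = \sum_{x \in S} w(x).
\]
The ratio $1-1/e$ is attainable in polynomial time~\cite{Svi}, and no larger
constant is unless $\mathrm{P}=\mathrm{NP}$~\cite{Fei}.
One can do better when $f$ is close to linear, as measured by the
\emph{curvature}~\cite{CC}
\[
  c_f = 1 - \min_{x \in E:\, f(\set{x})>0} \frac{f(E)-f(E \setminus \set{x})}{f(\set{x})}.
\]
Sviridenko, Vondr\'ak, and Ward~\cite{SVW} achieved the ratio $1-c_f/e-\epsilon$
over matroids.
They also proved that polynomially many queries to $f$ cannot beat $1-c_f/e$ by
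a constant, already for a cardinality constraint.
Yoshida~\cite[Theorem~1.1]{Yos} achieved the same ratio for a knapsack
constraint, in expectation, by a randomized algorithm with running time
\begin{equation}\label{eq:yoshida}
  O\bigl(n^5+n^4\polylog(n) \cdot (1/\epsilon)^{\poly(1/\epsilon)}\bigr).
\end{equation}
We give a simpler proof of Yoshida's theorem, in the following slightly stronger
form.

\begin{theorem}\label{the:intro}
  Let $f:2^E \to \bbR_+$ be monotone and submodular, let $w:E \to [0,1]$ and
  $\epsilon \in (0,1)$, and let $O$ maximize $f$ subject to $w(O) \leq 1$.
  A deterministic algorithm finds a set $S \subseteq E$ with $w(S) \leq 1$ and
  \[
    f(S) \geq \Bigl(1-\frac{c_f}{e}-\epsilon\Bigr) f(O).
  \]
  It makes $n^3 \log^2 n \cdot (2/\epsilon)^{O(1/\epsilon^6)}$ queries to $f$
  and spends $O(n)$ time per query.
\end{theorem}

In particular, the running time is within~\eqref{eq:yoshida}.
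The proof uses no outside result.

\subsection{Proof technique}

As in~\cite{SVW,Yos}, we write $f=g+\ell$ with $g$ monotone submodular and $\ell$
linear, and we aim for the value $(1-1/e)g(O)+\ell(O)$.
Over a matroid, local search on a suitable potential reaches this
value~\cite{SVW,BF,Li}.
The reason is that, if the current set $S$ falls short and its elements are
paired with those of $O$, then swapping some pair raises the potential.
In a knapsack, that swap may not fit.
We deal with this in two ways, according to the weights involved.

\emph{Light elements pay a penalty.}
Deleting a low-value part of $O$ leaves a set $T$ with some room to spare.
Call an element light if its weight is tiny compared with this room.
We give the light elements a soft budget and subtract from the potential a
multiple of the squared excess.
Summed over all swaps toward $T$, the first-order change of this penalty is
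nonpositive, and the second-order change is negligible.
The penalty is nevertheless steep enough to keep the excess within the spare
room.

\emph{Heavy elements are chosen as light as possible.}
The set $T$ has only $\poly(1/\epsilon)$ heavy elements.
We keep each heavy element of $S$ matched to its own element of $T$ that weighs
at least as much.
Suppose that replacing $s$ by its unknown partner raises the potential
substantially.
Then the \emph{lightest} replacement for $s$ that does so weighs no more than the
partner, and the matching survives.
We branch over the choice of $s$.
As the potential can rise substantially only $\poly(1/\epsilon)$ times, the
number of branches depends on $\epsilon$ alone.

By comparison, the proof in~\cite{Yos} runs a continuous greedy process on the
multilinear extension.
In every iteration it guesses the marginal value of each large element of $O$,
estimates marginal values by sampling, and solves a linear program.
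It then rounds the result and bounds the weight by a concentration inequality.
It must also keep the curvature of $g$ away from $1$, and it switches to the
algorithm of~\cite{Svi} when $c_f$ is close to $1$.
None of these steps occurs below.

\subsection{Related work}

Several of our ingredients are borrowed.
The decomposition $f=g+\ell$ is from~\cite{SVW}.
The potential $\Phi$ and Lemma~\ref{lem:potential}, which we reprove, are due to
Buchbinder and Feldman~\cite{BF}, who built on the non-oblivious local search of
Filmus and Ward~\cite{FW}.
That $\Phi$ accommodates a linear term, and hence gives the curvature bound for
matroids, is noted by Li~\cite{Li} and in~\cite{BF}.
Taking the lightest element whose gain reaches a threshold is an idea of
Badanidiyuru and Vondr\'ak~\cite{BV}.
It is used within continuous greedy algorithms by Yoshida~\cite{Yos} and by Ene
and Nguyen~\cite{EN}; see also Inamdar~\cite{Ina}.
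Ene and Nguyen, too, discard part of the optimum and match the chosen elements to
optimal elements of no smaller weight.
Badanidiyuru, Karbasi, Kazemi, and Vondr\'ak~\cite{BKKV} put knapsack weights into
a local search potential through a barrier function, obtaining smaller ratios for
more general constraints.
Quadratic penalties are classical in continuous optimization.
What we believe to be new is that the penalty and the lightest-replacement rule
together let the matroid potential work for a knapsack with no loss in the ratio.

Feldman~\cite{Fel} simplified the fractional maximization of $g+\ell$.
The standard rounding for knapsacks~\cite{KST}, however, first enumerates
$\poly(1/\epsilon)$ elements of $O$.
That route takes time $n^{\poly(1/\epsilon)}$ and does not
give~\eqref{eq:yoshida}.
When curvature is ignored, faster algorithms are known for the ratios
$1-1/e-\epsilon$~\cite{EN} and $1-1/e$~\cite{JCZYC}.

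\subsection{Organization}

Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:reduction} derives Theorem~\ref{the:intro} from a statement
about $g+\ell$, and Section~\ref{sec:algorithm} proves that statement.

\section{Preliminaries}\label{sec:pre}

We write $[q]=\set{1,\ldots,q}$, $z_+=\max(z,0)$, $A+x=A \cup \set{x}$, and
$A-x=A \setminus \set{x}$.
For $h:2^E \to \bbR_+$, let $h(x)=h(\set{x})$ and $h_A(x)=h(A+x)-h(A)$.
The function $h$ is \emph{monotone submodular} if $h_A(x) \geq h_B(x) \geq 0$ for
all $A \subseteq B \subseteq E$ and $x \in E$, and it is \emph{linear} if
$h(A)=\sum_{x \in A}h(x)$ for all $A$.
A set is \emph{feasible} if its weight is at most $1$; every singleton is
feasible.
We assume that $n \geq 2$ and that $f$ is not identically zero.
Arithmetic operations have unit cost.

Let $h$ be monotone submodular.
Adding the elements of a set $B$ to a set $A$ one at a time shows that
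\begin{equation}\label{eq:add}
  \sum_{x \in B} h_A(x) \geq h(A \cup B)-h(A) \geq h(B)-h(A).
\end{equation}
With $A=\emptyset$, this gives $h(B) \leq \sum_{x \in B}h(x)$ for nonempty $B$.
If $C \subseteq A$ is the disjoint union of $C_1,\ldots,C_r$, then removing these
parts from $A$ one at a time shows that
\begin{equation}\label{eq:remove}
  \sum_{i \in [r]} \bigl(h(A)-h(A \setminus C_i)\bigr) \leq h(A)-h(A \setminus C).
\end{equation}

\section{Reduction}\label{sec:reduction}

Theorem~\ref{the:intro} follows from the next statement, in which curvature plays
no role.

\begin{theorem}\label{the:gl}
  Let $g:2^E \to \bbR_+$ be monotone submodular, let $\ell:2^E \to \bbR_+$ be
  linear, and let $O$ be any feasible set maximizing $f=g+\ell$.
  Given $g$, $\ell$, $w$, and $\epsilon \in (0,1)$, a deterministic algorithm
  finds a feasible set $S$ with
  \[
    f(S) \geq (1-\epsilon)f(O)-\frac{g(O)}{e}.
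  \]
  It makes $n^3 \log^2 n \cdot (2/\epsilon)^{O(1/\epsilon^6)}$ queries to $g$
  and spends $O(n)$ time per query.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:intro}]
  Let $\ell$ be the linear function with $\ell(x)=f_{E-x}(x) \geq 0$, and let
  $g=f-\ell$.
  Then $g(\emptyset)=f(\emptyset) \geq 0$, and
  $g_A(x)=f_A(x)-f_{E-x}(x) \geq 0$ for $x \notin A$.
  Hence $g$ is nonnegative and monotone submodular.
  Since $f$ is monotone and singletons are feasible, we may take
  $O \neq \emptyset$.
  Then
  \[
    \ell(O) \geq (1-c_f)\sum_{x \in O}f(x) \geq (1-c_f)f(O),
  \]
  that is, $g(O) \leq c_f f(O)$.
  Now apply Theorem~\ref{the:gl}.
\end{proof}

\section{Proof of Theorem~\ref{the:gl}}\label{sec:algorithm}

Put $q=\lceil 50/\epsilon \rceil$ and $k=5q^4$.
We construct the comparison set $T$ in Section~\ref{subsec:light}, define the
objective of the search in Section~\ref{subsec:potential}, and analyze the search
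in Section~\ref{subsec:search}.
The search depends on three numbers $\sigma$, $b$, and $v$, which are enumerated
in Section~\ref{subsec:final}.

\subsection{Light and heavy elements}\label{subsec:light}

Given a scale $\sigma \geq 0$, call $x$ \emph{heavy} if $w(x)>\sigma/q^3$ and
\emph{light} otherwise.
Let $H$ be the set of heavy elements.
Define a linear function $a$ by $a(x)=w(x)/\sigma$ for light $x$ (with $0/0=0$)
and $a(x)=0$ for heavy $x$.
Thus, for all $x \in E$ and $A \subseteq E$,
\begin{equation}\label{eq:split}
  0 \leq a(x) \leq q^{-3}
  \qquad \text{and} \qquad
  w(A)=w(A \cap H)+\sigma a(A).
\end{equation}
The scale will be taken from
\[
  \Sigma=\set{0} \cup
  \set{2^i w(x)/(2q) \mid x \in E,\ i=0,1,\ldots,\lfloor \log_2 n \rfloor}.
\]

\begin{lemma}\label{lem:room}
  There are $T \subseteq O$, $\sigma \in \Sigma$, and
  $b \in \set{0,1,\ldots,5q}$ such that
  \[
    f(T) \geq (1-1/q)f(O), \qquad
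    |T \cap H| \leq k, \qquad
    a(T) \leq b, \qquad
    w(T \cap H)+\sigma(b+1) \leq 1.
  \]
\end{lemma}

\begin{proof}
  List $O$ as $o_1,o_2,\ldots$ by nonincreasing weight, and let
  $R=\sum_{i \geq q}w(o_i)$.
  Either $R=0$ or $0<w(o_q) \leq R \leq nw(o_q)$.
  In both cases some $\sigma \in \Sigma$ satisfies
  $2q\sigma \leq R \leq 4q\sigma$.

  Split $O$ into the classes $C_r=\set{o_r,o_{r+q},o_{r+2q},\ldots}$ for
  $r \in [q]$.
  By~\eqref{eq:remove}, for some $r$ the set $T=O \setminus C_r$ has
  $f(T) \geq (1-1/q)f(O)$.
  Each element of $C_r$ weighs at least as much as each of the next $q-1$
  elements of the list.
  Hence $qw(C_r) \geq \sum_{i \geq r}w(o_i) \geq R$, and so
  $w(T) \leq 1-2\sigma$.

  As $R \leq 4q\sigma$, the elements $o_i$ with $i \geq q$ contribute at most
  $4q^4$ to $|T \cap H|$ and at most $4q$ to $a(T)$.
  Those with $i<q$ contribute at most $q$ to each.
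  So $|T \cap H| \leq k$ and $b:=\lceil a(T) \rceil \leq 5q$.
  Finally, $w(T \cap H)+\sigma(b+1) \leq w(T)+2\sigma \leq 1$
  by~\eqref{eq:split}.
\end{proof}

\subsection{The potential and the penalty}\label{subsec:potential}

A \emph{colored set} is a set $S \subseteq E$ in which each element has one color
from $[q]$.
For $J \subseteq [q]$, let $S_J$ consist of the elements of $S$ whose color lies
in $J$.
For $0 \leq i \leq q$, let $G_i(S)$ be the average of $g(S_J)$ over all $J$ of
size $i$, and let $\alpha_i=(1+1/q)^{i-q}$.
The \emph{potential} and the \emph{penalty} of $S$ are
\[
  \Phi(S)=\ell(S)+\sum_{i \in [q]}\frac{\alpha_{i-1}}{i}\,G_i(S)
  \qquad \text{and} \qquad
  p(S)=(a(S)-b)_+^2.
\]
Since $\alpha_i \leq 1$ and $g$ is monotone, $0 \leq \Phi(S) \leq qf(S)$.

A \emph{move} $(s,t,j)$ removes an element $s \in S$ and then inserts an element
$t \notin S-s$ with color $j$.
Either $s$ or $t$ may be the dummy symbol $\bot$, whose removal or insertion does
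nothing; we set $a(\bot)=0$.
For a function $F$ on colored sets, $\Delta_{s,t,j}F$ denotes its value after the
move minus $F(S)$.

A \emph{pairing} of $S$ with a set $T$ is a set $P$ of pairs
$(s,t) \neq (\bot,\bot)$ from $(S \cup \set{\bot}) \times (T \cup \set{\bot})$
such that each element of $S$ occurs exactly once as a first entry, each element
of $T$ occurs exactly once as a second entry, and $(x,x) \in P$ for all
$x \in S \cap T$.
Then $|P| \leq n$, and $(s,t,j)$ is a move for every $(s,t) \in P$ and
$j \in [q]$.
Below, $\E_j$ denotes the average over $j \in [q]$.

\begin{lemma}[after~\cite{BF}]\label{lem:potential}
  Every pairing $P$ of a colored set $S$ with a set $T$ satisfies
  \[
    \sum_{(s,t) \in P} \E_j\,\Delta_{s,t,j}\Phi \geq f(T)-\alpha_0 g(T)-f(S).
  \]
\end{lemma}

\begin{proof}
  Fix $J \subseteq [q]$ of size $i \geq 1$.
  The move $(s,t,j)$ turns $S_J$ into $S_J-s+t$ if $j \in J$, and into $S_J-s$
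  otherwise.
  Since $g_{S_J-s}(t) \geq g_{S_J}(t)$, the change of $g(S_J)$, averaged over
  $j$, is at least
  \[
    \frac{i}{q}\,g_{S_J}(t)-\bigl(g(S_J)-g(S_J-s)\bigr).
  \]
  Sum this over $P$.
  By~\eqref{eq:add}, and by~\eqref{eq:remove} applied to each color class of
  $S_J$, the sum is at least
  \[
    \frac{i}{q}\bigl(g(T)-g(S_J)\bigr)-\sum_{r \in J}\bigl(g(S_J)-g(S_{J-r})\bigr).
  \]
  Its average over all $J$ of size $i$ is
  $\frac{i}{q}(g(T)-G_i)-i(G_i-G_{i-1})$, where $G_i=G_i(S)$.
  Multiplying by $\alpha_{i-1}/i$ and using $\alpha_i=(1+1/q)\alpha_{i-1}$ gives
  \[
    (\alpha_i-\alpha_{i-1})\,g(T)-(\alpha_iG_i-\alpha_{i-1}G_{i-1}).
  \]
  The sum over $i \in [q]$ telescopes to
  $(1-\alpha_0)g(T)-g(S)+\alpha_0 g(\emptyset) \geq (1-\alpha_0)g(T)-g(S)$.
  The linear term of $\Phi$ contributes a further $\ell(T)-\ell(S)$.
\end{proof}

\begin{lemma}\label{lem:penalty}
  If $a(T) \leq b$, then every pairing $P$ of a colored set $S$ with $T$
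  satisfies
  \[
    \sum_{(s,t) \in P} \E_j\,\Delta_{s,t,j}\,p \leq \frac{a(S)+a(T)}{q^3}.
  \]
\end{lemma}

\begin{proof}
  Let $z=(a(S)-b)_+$.
  After the move $(s,t,j)$ the penalty is at most $(z+a(t)-a(s))^2$.
  By~\eqref{eq:split}, $(a(t)-a(s))^2 \leq q^{-3}(a(s)+a(t))$, and so
  \[
    \Delta_{s,t,j}\,p \leq 2z\bigl(a(t)-a(s)\bigr)+q^{-3}\bigl(a(s)+a(t)\bigr).
  \]
  Sum over $P$.
  The first terms add up to $2z(a(T)-a(S))$, which is nonpositive because $z>0$
  implies $a(S)>b \geq a(T)$.
\end{proof}

\subsection{Local search with branching}\label{subsec:search}

Given an estimate $v>0$ of $f(O)$, the search increases the objective
\[
  \Psi(S)=\Phi(S)-2qv \cdot p(S).
\]
It uses two kinds of moves.
A \emph{minor} move inserts one light element, removes one light element, or
recolors one element ($s=t$).
It leaves the set $S \cap H$ unchanged.
A \emph{major} move has $s \in (S \cap H) \cup \set{\bot}$ and
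$t \in H \setminus S$.
The search is Algorithm~\ref{alg:search}, started at $S=\emptyset$.
Since $\Psi(\emptyset) \geq 0$, every set it visits has $\Psi \geq 0$.

\begin{algorithm}[ht]
  \caption{$\textsc{Search}_{\sigma,b,v}(S)$}\label{alg:search}
  \begin{algorithmic}[1]
    \If{$w(S)>1$ or $f(S)>v$}
      \State \Return
    \EndIf
    \State Record $S$.
    \If{some minor move raises $\Psi$ by at least $v/(qn)$}
      \State Recurse on the result of one such move.
    \Else
      \For{each $s \in (S \cap H) \cup \set{\bot}$}
        \If{some major move $(s,t,j)$ raises $\Psi$ by at least $v/(qk)$}
          \State Recurse on the result of one such move with the smallest $w(t)$.
        \EndIf
      \EndFor
    \EndIf
  \end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:time}
  For all $\sigma,b \geq 0$ and $v>0$, the recursion tree of
  $\textsc{Search}_{\sigma,b,v}(\emptyset)$ has $n \cdot q^{O(q^6)}$ nodes, and
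  each node examines $n \cdot q^{O(1)}$ moves.
\end{lemma}

\begin{proof}
  A recorded set $S$ has $\Psi(S) \leq qf(S) \leq qv$.
  It is therefore reached by at most $q^2n$ minor moves and at most
  $D:=q^2k=5q^6$ major moves.
  In particular $|S \cap H| \leq D$, so its node examines $O(qnD)$ moves and has
  at most $D+1$ children.
  Only recorded sets have children, and the tree branches only at major moves.
  Hence it has depth at most $q^2n+D+1$ and at most $(D+1)^{D+1}$ leaves.
\end{proof}

\begin{lemma}\label{lem:value}
  Let $T$, $\sigma$, and $b$ be as in Lemma~\ref{lem:room}, and let
  $v \geq f(O)$.
  Then $\textsc{Search}_{\sigma,b,v}(\emptyset)$ records a set $S$ with
  $f(S) \geq f(T)-\alpha_0 g(T)-24v/q$.
\end{lemma}

\begin{proof}
  A \emph{matching} for $S$ is an injection $\pi:S \cap H \to T \cap H$ with
  $w(x) \leq w(\pi(x))$ for all $x \in S \cap H$.
  Call $S$ \emph{safe} if it has a matching and $a(S) \leq b+1$.
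  A safe set is feasible by~\eqref{eq:split} and Lemma~\ref{lem:room}.
  Its value is thus at most $v$, and it is recorded when visited.
  The empty set is safe and the tree is finite, so some node has a safe set $S$
  and no safe child.
  We show that this $S$ has the required value.

  \emph{No child of $S$ has a matching.}
  A child $S'$ has at most one element outside $S$.
  Since $S$ and all singletons are feasible, $f(S') \leq 2v$, and so
  $0 \leq \Psi(S') \leq 2qv\,(1-p(S'))$.
  Hence $p(S') \leq 1$, that is, $a(S') \leq b+1$.
  With a matching, $S'$ would be safe.

  \emph{The pairing.}
  Take a matching $\pi$ for $S$ with the most fixed points.
  It fixes every $x \in S \cap T \cap H$.
  Otherwise we could gain a fixed point by sending $x$ to itself and sending the
  preimage $y$ of $x$, if there is one, to the former image $\pi(x)$; this is
  allowed because $w(y) \leq w(x) \leq w(\pi(x))$.
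  So $\pi$ maps the heavy elements of $S \setminus T$ into $T \setminus S$, and
  the following pairs form a pairing $P$ of $S$ with $T$:
  \begin{itemize}
  \item[(i)] $(x,x)$ for $x \in S \cap T$, $(s,\bot)$ for light
    $s \in S \setminus T$, and $(\bot,t)$ for light $t \in T \setminus S$;
  \item[(ii)] $(\pi^{-1}(t),t)$ for heavy $t \in T \setminus S$, where
    $\pi^{-1}(t)=\bot$ if $t$ has no preimage.
  \end{itemize}
  There are at most $n$ pairs of type~(i), and they give minor moves.
  There are at most $k$ pairs of type~(ii), and they give major moves.

  \emph{No pair gains much.}
  Every minor move raises $\Psi$ by less than $v/(qn)$, since otherwise $S$ would
  have a child for which $\pi$ is still a matching.
  So the loop over $s$ is executed.
  Suppose that $\Delta_{s,t,j}\Psi \geq v/(qk)$ for a pair $(s,t)$ of type~(ii)
  and some $j$.
  Then the loop creates a child $S-s+t'$ with $w(t') \leq w(t)$.
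  Keeping $\pi$ on $(S-s) \cap H$ and sending $t'$ to $t$ gives a matching for
  this child, which is impossible.

  Adding up these bounds and applying Lemmas~\ref{lem:potential}
  and~\ref{lem:penalty}, with $a(S)+a(T) \leq 2b+1 \leq 11q$, we obtain
  \[
    n \cdot \frac{v}{qn}+k \cdot \frac{v}{qk}
    \;\geq\; \sum_{(s,t) \in P} \E_j\,\Delta_{s,t,j}\Psi
    \;\geq\; f(T)-\alpha_0 g(T)-f(S)-\frac{22v}{q}.
    \qedhere
  \]
\end{proof}

\subsection{Putting things together}\label{subsec:final}

\begin{proof}[Proof of Theorem~\ref{the:gl}]
  Let $d=\max_{x \in E}f(x)>0$ and
  $V=\set{2^i d \mid i=0,1,\ldots,\lceil \log_2 n \rceil}$.
  Run $\textsc{Search}_{\sigma,b,v}(\emptyset)$ for all $\sigma \in \Sigma$,
  $b \in \set{0,1,\ldots,5q}$, and $v \in V$, and output a recorded set $S$ of
  largest value.
  Only feasible sets are recorded.

  Since $d \leq f(O) \leq nd$, one of the runs uses the $\sigma$ and $b$ of
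  Lemma~\ref{lem:room} and has $f(O) \leq v \leq 2f(O)$.
  We have $g(T) \leq g(O) \leq f(O)$, and $(1+1/q)^{q+1} \geq e$ gives
  $\alpha_0 \leq 1/e+1/q$.
  By Lemmas~\ref{lem:room} and~\ref{lem:value},
  \[
    f(S)
    \geq \Bigl(1-\frac{1}{q}\Bigr)f(O)
      -\Bigl(\frac{1}{e}+\frac{1}{q}\Bigr)g(O)-\frac{48}{q}f(O)
    \geq \Bigl(1-\frac{50}{q}\Bigr)f(O)-\frac{g(O)}{e},
  \]
  and $50/q \leq \epsilon$.

  There are $O(qn\log^2 n)$ runs.
  By Lemma~\ref{lem:time}, each evaluates $\Psi$ at most $n^2 \cdot q^{O(q^6)}$
  times.
  One evaluation takes $2^q$ queries to $g$ and $O(n)$ time per query.
  The total number of queries is therefore $n^3\log^2 n \cdot q^{O(q^6)}$, as
  claimed.
\end{proof}

\end{document}
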